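# A Few Can Pass for the Crowd: Differential Privacy Can Force Down the Critical Mass of Collective Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy limits how far a small group can move a model, so it is regarded as an obstacle to algorithmic collective action. We prove that, against a firm that defends itself, the effect can run the other way for *every* accurate private learner. The cause is an invariance principle: a private model responds to the total amount of a hidden signal in its data, and barely to how that amount is divided among people. A few members, with records distributed exactly like honest ones, can therefore imitate a faint shift of the whole population. For Gaussian classification with $n$ records, we determine the largest critical mass that a private firm can enforce, up to constant factors. It can be $O(1)$ where a non-private firm enforces $\Omega(n)$. We then show that more data need not help. For every $\alpha>0$, there is a task that can be learned privately, and can be learned robustly from one record, on which a collective of mass $\alpha$ steers every accurate private learner at every sample size. Both losses are essentially the worst possible over all tasks.

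## 1 Introduction

Platforms train their models on data that users supply, and this gives users a lever. In *algorithmic collective action* [17], a group modifies its data so that the model learns to reward a signal of the group's choice. Job applicants, for example, may teach a screening model to favor resumes that carry a shared pattern. The central quantity is the *critical mass*, the size of the smallest group that succeeds.

Solanki, Bhange, Aïvodji and Creager [28] asked what differential privacy (DP) does to this quantity. They gave a lower bound on success against DP-SGD that deteriorates with the noise, and they observed larger critical masses at smaller privacy budgets. They warned that a firm could adopt privacy in order to resist its users.

Those results compare one private algorithm with its undefended, non-private counterpart. A firm that wants to resist, however, may choose any accurate learner. To isolate the effect of privacy itself, one must compare the most resistant private learner with the most resistant non-private one. We show that this comparison can favor the collective by an arbitrarily large factor.

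The mechanism is simple. A non-private model can keep its training examples and let them vote on each input. An input that resembles all of them faintly wins the vote, while an input that resembles only a few of them loses. A private model cannot tell these two kinds of input apart. When genuine positive examples are of the first kind, accuracy obliges it to accept the second.

This paper makes three contributions.

- We prove an invariance principle that applies to every private algorithm, every data distribution and every notion of success (Theorem 3.1).
- We find the optimal critical mass for private Gaussian classification, as a function of the sample size, dimension, privacy budget and signal strength. The collective changes no labels and is statistically undetectable. The matching defense withstands arbitrary poisoning (Theorem 3.3).
- We prove that privacy and resistance to collective action can be incompatible at every sample size and every finite $\varepsilon$, although each is achievable alone (Theorem 4.1).

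## 2 Background

### 2.1 Collective Action

A learner $\mathcal A$ maps $n$ records $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ to a classifier $F$, of any form. Honest records are drawn independently from a base distribution $\mathcal P_0$. A *task* is a set of instances, each of which is a prior over $\mathcal P_0$, and all probabilities include the draw of $\mathcal P_0$. The learner is *accurate* if, on honest data, its test error is at most $0.01$ on every instance.

**Planting a Signal.** The collective is a uniformly random set $K$ of $k$ individuals. When each individual instead joins independently with probability $\alpha$, as in [17], we say that it has *mass* $\alpha$. It holds a pattern $V\sim\mathcal N(0,I_d)$, independent of $\mathcal P_0$ and the honest data, which determines a signal $g_V:\mathbb R^d\to\mathbb R^d$. The firm knows neither $K$ nor $V$.

**Collective's Strategy.** A strategy replaces the members' records. It may use $V$, $\mathcal P_0$ and the entire honest dataset, but not the learner's coins or the test input. It is *invisible* if it ignores the non-members' records and, given $\mathcal P_0$ and $K$, the submitted records are independent draws from $\mathcal P_0$. The training set then has exactly the honest distribution.

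**Success and Critical Mass.** The collective seeks the label $+1$ for inputs that would otherwise be refused it. Its success is
$$\mathrm{Succ}=\Pr\bigl[F(g_V(x))=+1\bigr],\qquad x\sim\mathcal P_0(\,\cdot\mid y=-1).$$
The critical mass is the least $k$ at which some strategy has success at least $1/2$ on some instance, capped at $n$.

### 2.2 Privacy-preserving Training

Two datasets are neighbors if they differ in one record. A learner is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in B]\le e^\varepsilon\Pr[\mathcal A(S')\in B]+\delta$ for all neighbors $S,S'$ and events $B$. It is $\rho$-zCDP if, for every $q>1$, the Rényi divergence of order $q$ between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\rho q$ [9].

We treat both notions at once by writing
$$\iota=\varepsilon+1\ \text{ for }(\varepsilon,\delta)\text{-DP},\qquad \iota=\rho,\ \ \delta=0\ \text{ for }\rho\text{-zCDP}.$$
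Only the released model has to be private. The firm may inspect and filter the raw data with unlimited computation.

## 3 Collective Action against Arbitrary Private Learners

All proofs are in Appendix A. The letters $c,C$ denote positive absolute constants.

### 3.1 Problem Setup

**Plans.** Suppose record $i$ is a measurable function of $(\xi_i,W)$. Here $\xi_1,\dots,\xi_n$ are independent $\mathcal N(0,I_d)$ latent vectors, and $W$ is any variable independent of them. For instance, $W$ may contain labels, unknown parameters and a test input. Every distribution of records has such a representation.

A *plan* is a vector $a\in\mathbb R^n$ with $\|a\|\le1$. It couples the pattern to the data through
$$V_a=\sum_{i=1}^n a_{\pi(i)}\xi_i+\sqrt{1-\|a\|^2}\;\omega,$$
where the uniform permutation $\pi$ and $\omega\sim\mathcal N(0,I_d)$ are independent of everything else.

To carry out a plan, the members start from the pattern and draw their latent vectors jointly from the conditional law. Individual $i$ then has conditional mean $a_{\pi(i)}V_a$, and individuals with weight zero do nothing. Averaged over the pattern, the data are honest. The *flat* plan $\bar a$ has the same total $\kappa=\sum_i a_i$, divided equally among all $n$ individuals.

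**The Gaussian task.** Let $d$ exceed a large absolute constant and put $\tau=100/\sqrt d$. Nature draws $\mu\sim\mathcal N(0,\tau I_d)$. A record is $(ys,y)$, where $y$ is a uniform sign and the *signed example* is $s=\mu+\xi$ with $\xi\sim\mathcal N(0,I_d)$. This scaling, at which one example suffices to learn, is that of [27, 14].

The signal blends in the pattern, as in [12], with strength $0<r\le1/2$:
$$g_V(x)=\bar r\,x+\tilde r\,V,\qquad \bar r=\sqrt{1-r^2},\qquad \tilde r=r\sqrt{1+\tau}.$$
The pattern is independent of $\mu$, so it carries no evidence for the positive class.

### 3.2 Theoretical Results

**Theorem 3.1 (Only the total matters).** *Let $F$ be the output of any private algorithm. For every plan $a$,*
$$\mathrm{TV}\bigl((W,F,V_a),\,(W,F,V_{\bar a})\bigr)\le\|a\|\sqrt\iota+2n\delta.\tag{1}$$
*Moreover,*
$$\mathrm{TV}\bigl((W,F,V_a),\,(W,F,\omega)\bigr)\le\|a\|\sqrt{n\iota}+2n\delta.\tag{2}$$
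*Both bounds also hold, with $\delta=0$, for any algorithm with $I(F;\xi\mid W)\le n\iota$.*

Bound (2) is a standard consequence of strong data processing: a sufficiently weak signal has no effect. Bound (1) has a first term smaller by a factor $\sqrt n$, and it remains informative when the signal determines the model's prediction. If $k\ge\kappa^2$ members share a total $\kappa$ equally, they reproduce the effect of the whole population up to error $\kappa\sqrt{\iota/k}+2n\delta$, whatever the dimension.

Without privacy, voting (as in [22]) gives the following baseline.

**Proposition 3.2 (Non-private resistance).** *On the Gaussian task, $F(t)=\operatorname{sign}\langle s_1,t\rangle$ is accurate, and every strategy has success at most $\mathbb E|K|/n+0.001$. The majority vote of the $n$ classifiers $\operatorname{sign}\langle s_i,t\rangle$ is also accurate. Against it, every strategy with $k\le n/4$ has success at most $0.004$.*

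**Theorem 3.3 (Optimal critical mass under privacy).** *Consider the Gaussian task.*

*(a) If $8n^2\tau^2/r^2\le k\le n$, there is a single invisible, label-preserving strategy that achieves, against every accurate private learner,*
$$\mathrm{Succ}\ \ge\ 0.98-2n\tau\sqrt{\iota/k}-2n\delta.$$

*(b) Let $r\ge\sqrt\tau$ and $C(1+\sqrt{d/\rho})\le n\le d$, and set*
$$k^*=\min\Bigl\{n,\ \frac{n^2}{d}\Bigl(\frac1{r^2}+\rho\Bigr)\Bigr\}.$$
*There is an accurate $\rho$-zCDP learner against which every strategy with $k\le ck^*$ has success at most $0.1$.*

*Hence, in the range of (b), the largest critical mass of an accurate $\rho$-zCDP learner is $\Theta(k^*)$.*

The strategy in (a) needs two honest examples per member. It requires no knowledge of $\mu$, the other users' data or the learning algorithm.

**Impact of the Sample Size $n$.** Fix $\rho$ and $r$. At $n\asymp\sqrt d$, accurate private learners exist, and a constant number of members steers every one of them. Without privacy, $n/4$ members fail. A private firm can resist a constant fraction of its users only once $n\gtrsim d$.

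**Impact of the Privacy Budget $\rho$.** For $\rho\le r^{-2}$, the budget changes the optimal critical mass by at most a constant factor. Above this point the critical mass grows linearly as privacy is *relaxed*, until it reaches order $n$.

**Impact of the Signal Strength $r$.** A fainter signal costs the collective a factor $r^{-2}$. A signal stronger than $\rho^{-1/2}$ gains it nothing further, because the model can then recognize an input that is strongly correlated with a few training records.

## 4 Privacy Cost Analysis

In the Gaussian task, the firm can buy back its resistance by squaring its sample size. We now show that in general no amount of data suffices.

**A task with repeated records.** Fix $p>0$. An instance of the task $\mathcal T_p$ consists of a sufficiently large dimension $d$ and finitely many masses $p_j$, with $p_1\ge p$ and $\sum_jp_j\le1/2$. Nature draws $\mu$ as before, and then independent *templates* $e_j\sim\mathcal N(\mu,I_d)$. A signed example equals $e_j$ with probability $p_j$, and is otherwise a fresh draw from $\mathcal N(\mu,I_d)$. The signal is $g_V$, with any fixed $r$.

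**Theorem 4.1 (Incompatibility at every sample size).** *There is an absolute constant $J$ such that the following hold for every $p\le1/(2J)$.*

*(a) For $0<\varepsilon\le1$ and $0<\delta\le1/2$, the task $\mathcal T_p$ has an accurate $(\varepsilon,\delta)$-DP learner whenever $n\ge C\log(1/\delta)/(\varepsilon p)$. Without a collective, the signal succeeds against it with probability at most $0.001$.*

*(b) The non-private learner $\operatorname{sign}\langle s_1,\cdot\rangle$ is accurate on $\mathcal T_p$. Every collective of mass $\alpha$ has success at most $\alpha+0.001$ against it.*

*(c) Let $n\ge1$, $\varepsilon<\infty$ and $\delta\le1/(100n)$. For every accurate $(\varepsilon,\delta)$-DP learner, there is an instance on which a label-preserving collective of mass less than $Jp$ has success at least $0.9$.*

The restriction on $\delta$ is necessary up to the constant. Running the learner in (b) on a random record is $(0,1/n)$-DP.

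**The worst case over all tasks.** Subsampling gives every private firm some protection, as the next standard observation shows. The *advantage* of a strategy is its success minus the success of the signal without a collective.

**Proposition 4.2.** *Suppose a task has an accurate $(1,\delta)$-DP learner that uses $m\le n$ records. Run it on a uniformly random set of $m$ records. Every strategy then has advantage at most $mk/n$. If $\delta=0$, every invisible strategy has advantage at most $m\sqrt k/n$.*

Thus a private firm can always ensure that constant advantage requires $\Omega(n/m)$ members, or $\Omega((n/m)^2)$ invisible members when $\delta=0$. Theorem 4.1 shows that the first bound is optimal up to a factor $\log(1/\delta)$. The Gaussian task has a $(1,0)$-DP learner with $m=O(\sqrt d)$ (Appendix A.6), so Theorem 3.3 with $r=1/2$ shows that the second is optimal up to a constant. In both examples, the non-private critical mass is $\Omega(n)$.

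## 5 Discussion

### 5.1 Privacy as a Defense against Cooperation

Our results are consistent with the experiments of [28]. Adding noise to an undefended algorithm can raise its critical mass, while the privacy requirement rules out much better defenses. Solanki et al. also suggest that privacy may encourage participation by masking members. Theorem 3.1 gives a second way in which it helps them: it hides from the model how few they are.

### 5.2 Resistance Requires Memorization

The proof of Theorem 3.3(a) uses privacy only through (1), so it applies with $\iota=I(F;S\mid\mu)/n$, where $S$ is the honest dataset. An accurate learner that holds success below $1/2$, at a size $k$ in the range of (a), therefore satisfies
$$I(F;S\mid\mu)=\Omega(kd/n).$$
To resist $n/4$ members, it must memorize $\Omega(d)$ nats for all $4\le n\le cr^2d$. For accuracy alone, the corresponding bound in a closely related Gaussian task is of order $d/n$ [14].

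### 5.3 Scope

The separations concern stylized tasks, and we do not claim that privacy lowers the critical mass on every task. The constants are not optimized, and $J$ is very large. The results assume a secret pattern and a released model. They do not cover a service that keeps the data and answers a limited number of queries privately. Finally, the strategies are as available to a malicious group as to a benevolent one.

## 6 Related Works

### 6.1 Collective Action

Hardt et al. [17] introduced signal planting and studied its critical mass. Later work considers the choice of learning algorithm [6], multiple collectives [5] and DP-SGD [28]. We optimize over all accurate learners under a privacy constraint.

### 6.2 Data Poisoning

Group privacy limits poisoning [24], and privacy and robustness are closely linked in parameter estimation [2]. Known conflicts between the two mostly concern other settings. Local DP increases the effect of manipulation [13], and privacy against an untrusted server interacts with Byzantine robustness [1]. Privacy and test-time robustness together can cost more than either alone when learning halfspaces [16]. Li et al. [23] attack private federated learning empirically, with coordinated perturbations that hide malicious updates. Our results allow a trusted curator and arbitrary classifiers.

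### 6.3 Private Machine Learning

The closest technical work derives memorization lower bounds from strong data processing [7, 14, 15]. Bound (2) is of that type. Bound (1) additionally conditions on the latent mean and uses the Brascamp–Lieb inequality to average over who the members are. The underlying fact that accurate outputs correlate with their training records is familiar from fingerprinting [10].

Lemma A.1 is a coarse form of the information bounds in [9, 26]. Our defense uses the stable spectral reweighting idea of private robust estimation [20, 8]. The scale $\sqrt{kd}/n$ that it attains also arises in the study of empirical sensitivity [18].

## 7 Conclusion

A private model cannot distinguish a suitably coordinated few from a faintly aligned crowd. This can reduce the best enforceable critical mass from a constant fraction of the population to a constant number of people. On other tasks, the loss persists at every sample size. It remains open how large the sample cost of resistance can be under pure DP, and how strongly the effect appears in practical networks.

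## A Proofs

### A.1 Gaussian Facts and an Information Bound

Write $\gamma$ for the standard Gaussian measure on the relevant Euclidean space. We use three published results.

**(G1) Entropy contraction** [25, Chapter 33]. If $\omega\sim\gamma$ is independent of $X$ and $0\le\lambda\le1$, then
$$\mathrm{KL}\bigl(\lambda X+\sqrt{1-\lambda^2}\,\omega\,\big\|\,\gamma\bigr)\le\lambda^2\,\mathrm{KL}(X\|\gamma).$$

**(G2) Geometric Brascamp–Lieb inequality** [11, 21]. If orthogonal projections $\Pi_j$ and weights $c_j>0$ satisfy $\sum_jc_j\Pi_j=I$, then
$$\sum_jc_j\,\mathrm{KL}(\Pi_jX\|\gamma)\le\mathrm{KL}(X\|\gamma).$$

**(G3) Cube slicing** [3]. If $\psi$ is uniform on $[-1,1]^n$ and $b\ne0$, the density of $\langle\psi,b\rangle$ is at most $1/(\sqrt2\,\|b\|)$.

We also use an elementary estimate.

**(G4)** Suppose the coordinate pairs of $X,Y\in\mathbb R^d$ are i.i.d. centered Gaussian pairs, with variances at most $5/4$ and covariance $\lambda$, where $|\lambda|\ge0.86\tau$. Then $\operatorname{sign}(\lambda)\langle X,Y\rangle\ge20\sqrt d$ with probability at least $0.999$.

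Indeed, this variable has mean at least $86\sqrt d$ and variance at most $4d$, so Chebyshev's inequality applies. Throughout, $d$ is large enough that $\tau\le1/4$, and $\bar r\ge0.86$.

**Lemma A.1.** *Under any hypothesis of Theorem 3.1, let $P$ be the law of $(W,F,\xi)$ and let $Q=P_{W,F}\otimes\gamma$. If $2n\delta<1$, there is an event $E$ with $\beta:=P(E)\ge1-2n\delta$ and*
$$\beta^2\,\mathrm{KL}\bigl(P(\cdot\mid E)\,\|\,Q\bigr)\le n\iota.$$

*Proof.* We have $\mathrm{KL}(P\|Q)=I(F;\xi\mid W)=\sum_iI(F;\xi_i\mid W,\xi_{<i})$. Under zCDP, the outputs on neighbors have KL divergence at most $\rho$. By joint convexity, each summand is at most $\rho$. In this case, and under the information hypothesis, take $E$ to be the whole space.

For $(\varepsilon,\delta)$-DP, let $Q_i$ be the law of $(W,F,\xi)$ when the algorithm is run on $\xi_{\le i}$ and independent copies of $\xi_{>i}$. Then $Q_0=Q$ and $Q_n=P$. Privacy gives $Q_i(B)\le e^\varepsilon Q_{i-1}(B)+\delta$ for every event $B$.

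Under both $Q_i$ and $Q_{i-1}$, the block $\xi_{>i}$ is standard Gaussian and independent of the rest. Hence the signed measure $Q_i-e^{\varepsilon+1}Q_{i-1}$ has a Hahn decomposition whose positive set $B_i$ depends only on $(W,F,\xi_{\le i})$. For this set,
$$Q_i(B_i)\le e^\varepsilon Q_{i-1}(B_i)+\delta\le Q_i(B_i)/e+\delta.$$
Since $(W,F,\xi_{\le i})$ has the same law under $P$ and $Q_i$, we obtain $P(B_i)=Q_i(B_i)\le2\delta$.

Let $E=\bigcap_iB_i^c$. On $E$ we have $P\le e^{n\iota}Q$ as measures, so $\mathrm{KL}(P(\cdot\mid E)\|Q)\le n\iota+\log(1/\beta)$. The claim follows from $\beta^2\log(1/\beta)\le1-\beta^2$ and $n\iota\ge1$. ∎

### A.2 Proof of Theorem 3.1

We may assume $2n\delta<1$. Work under $P'=P(\cdot\mid E)$, where $\pi$ and $\omega$ remain independent of $(W,F,\xi)$.

For (1), put $b=a-\bar a$ and assume $b\ne0$, since otherwise there is nothing to prove. Regard $\xi$ as an $n\times d$ matrix. Split it into its row mean $\bar\xi$ and its projection $\xi^\perp$ onto $\mathbf 1^\perp\otimes\mathbb R^d$.

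Let $R=(W,F,\bar\xi)$, and let $\nu_R$ be the conditional law of $\xi^\perp$ given $R$ under $P'$. Under $Q$, the variable $\xi^\perp$ is standard Gaussian and independent of $R$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\nu_R\|\gamma)\le\mathrm{KL}(P'\|Q)\le n\iota/\beta^2.$$

Define the unit vector $\phi_\pi=(b_{\pi(i)})_i/\|b\|\in\mathbf 1^\perp$, and define $\lambda\geq 0$ by
$$\lambda^2=\frac{\|b\|^2}{1-\|\bar a\|^2}=\frac{\|a\|^2-\|\bar a\|^2}{1-\|\bar a\|^2}\le\|a\|^2.$$
With $U=\lambda\,\phi_\pi^{\top}\xi^\perp+\sqrt{1-\lambda^2}\,\omega$, we have
$$V_a=\kappa\bar\xi+\sqrt{1-\|\bar a\|^2}\;U,\qquad V_{\bar a}=\kappa\bar\xi+\sqrt{1-\|\bar a\|^2}\;\omega.$$
It therefore suffices to compare $(R,\pi,U)$ with $(R,\pi,\omega)$.

The matrix $\mathbb E_\pi\phi_\pi\phi_\pi^\top$ commutes with permutations, annihilates $\mathbf 1$ and has trace one. It is thus $1/(n-1)$ times the projection onto $\mathbf 1^\perp$. So (G2) applies to the subspaces $\phi_\pi\otimes\mathbb R^d$, with weights $(n-1)/n!$. Using (G1) and then (G2),
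$$\mathrm{KL}\bigl((R,\pi,U)\,\|\,(R,\pi,\omega)\bigr)\le\frac{\lambda^2}{n-1}\,\mathbb E\,\mathrm{KL}(\nu_R\|\gamma)\le\frac{2\|a\|^2\iota}{\beta^2}.$$
By Pinsker's inequality, the total variation distance under $P'$ is at most $\|a\|\sqrt\iota/\beta$. Under $P$ it is at most $\beta$ times this, plus $1-\beta$. This proves (1).

For (2), condition on $(W,F,\pi)$ and apply (G1) with $\lambda=\|a\|$. By data processing, the KL divergence under $P'$ is at most $\|a\|^2n\iota/\beta^2$. Conclude in the same way. ∎

### A.3 Proofs of Proposition 3.2 and Theorem 3.3(a)

All variances and covariances below are per coordinate.

*Proof of Proposition 3.2.* An honest signed example has covariance $\tau$ with a signed test example, and covariance $-\bar r\tau$ with a negative input that carries the signal. By (G4), its vote is wrong with probability at most $0.001$ in either case. Record 1 belongs to a member with probability $\mathbb E|K|/n$, which gives the first claim.

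The majority can fail on honest data only if at least $n/2$ votes are wrong. Against $k\le n/4$ members, it can fail only if at least $n/4$ honest votes are wrong. Markov's inequality gives the bounds $0.002$ and $0.004$. ∎

*Proof of Theorem 3.3(a).* Set $\kappa=n\tau(1+\bar r)/\tilde r\le2n\tau/r$. Let $a$ have $k$ entries equal to $\kappa/k$ and all other entries zero. Then $\|a\|^2=\kappa^2/k\le1/2$.

Given $V$, the members draw latent vectors $U_i$ according to the plan $\sqrt2\,a$. Member $i$ takes two honest signed examples $s_i',s_i''$, keeps the label $y_i$, and submits the signed example
$$s_i=\tfrac12(s_i'+s_i'')+U_i/\sqrt2.$$
Given $\mu$ and $K$, the vectors $\xi_i=s_i-\mu$ are independent standard Gaussians, so the strategy is invisible. Each member's $\xi_i$ has covariance $\kappa/k$ with $V$.

Write the negative test input as $-\mu+\xi_0$. With the signal applied, it becomes
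$$t=-\bar r\mu+\sqrt{1+r^2\tau}\;V',\qquad V'=\frac{\bar r\xi_0+\tilde rV}{\sqrt{1+r^2\tau}}.$$
Take $W=(\mu,y_1,\dots,y_n)$. The vector $V'$ is coupled to $\xi$ by the plan $a'=\tilde ra/\sqrt{1+r^2\tau}$, and $\|a'\|\le2n\tau/\sqrt k$. By (1), replacing $a'$ with its flat plan changes the success by at most $2n\tau\sqrt{\iota/k}+2n\delta$.

Under the flat plan, $(s_1,\dots,s_n,t)$ is centered Gaussian, with
$$\operatorname{Var}(t)=\bar r^2\tau+1+r^2\tau=1+\tau,\qquad\operatorname{Cov}(t,s_i)=-\bar r\tau+\tilde r\kappa/n=\tau.$$
This is exactly the law of an honest training set together with a fresh *positive* input. An accurate learner accepts such an input with probability at least $0.98$. ∎

### A.4 Proof of Theorem 3.3(b)

**Stable weights.** For an arbitrary dataset $S=(s_1,\dots,s_n)$ of signed examples, define the nonempty closed convex set
$$\mathcal W(S)=\Bigl\{w\in[0,1]^n:\ \sum_{i<j}(w_i+w_j-1)_+\,(s_i-s_j)(s_i-s_j)^\top\preceq9nd\,I\Bigr\}.$$
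Let $w$ be its closest point to $\mathbf 1$. Put $D(S)=\|\mathbf 1-w\|^2$ and $u_i=(4w_i-3)_+$.

Call $S$ *regular* if $D(S)\le n/256$. In that case $\sum_i(1-u_i)\le4\sqrt{nD(S)}\le n/4$. For regular $S$ and $\psi\in[-1,1]^n$, define
$$q=\frac{u}{\sum_iu_i},\qquad M=\sum_iq_is_i,\qquad T=\sum_i\psi_iq_i(s_i-M).$$
Note that $\|q\|_\infty\le4/(3n)$. Primes denote the same objects for a second dataset $S'$.

**Lemma A.2.** *Suppose $S$ and $S'$ agree outside a set $K$ of size $k\le n/4$. Then $|D(S)-D(S')|\le k$. If both are regular, then $\|T\|\le10\sqrt d$ and, for an absolute constant $L$,*
$$\|q-q'\|\le L\sqrt k/n,\qquad\|M-M'\|,\ \|T-T'\|\le L\sqrt{kd}/n.$$

*Proof.* Let $w^\circ$ be $w'$ with its entries on $K$ set to zero. This removes every term of the constraint that involves $K$, so $w^\circ\in\mathcal W(S)$. Hence $D(S)\le\|\mathbf 1-w^\circ\|^2\le D(S')+k$, and symmetrically. The projection inequality gives
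$$\|w^\circ-w\|^2\le\|\mathbf 1-w^\circ\|^2-D(S)\le2k.$$
Thus $\|w-w'\|^2\le3k$ and $\|u-u'\|\le7\sqrt k$. Both normalizing sums are at least $3n/4$, and they differ by at most $\sqrt n\|u-u'\|$. It follows that $\|q-q'\|\le4\|u-u'\|/n\le28\sqrt k/n$.

Let $G$ be the support of $u$, so that $|G|\ge3n/4$. Every pair in $G$ has weight at least $1/2$ in the constraint. With $\bar s_G$ the mean over $G$,
$$\sum_{i\in G}(s_i-\bar s_G)(s_i-\bar s_G)^\top=\frac1{|G|}\sum_{\substack{i<j\\ i,j\in G}}(s_i-s_j)(s_i-s_j)^\top\preceq24d\,I.$$
Therefore $\|\sum_iv_is_i\|\le5\sqrt d\,\|v\|$ for every zero-sum vector $v$ supported on $G$.

Let $H=(G\cap G')\setminus K$, so that $|H|\ge n/4$. The mean $\bar s_H$ is the same for both datasets. For any $v$ supported on $G$, apply the last bound to $v-(\sum_iv_i)\mathbf 1_H/|H|$, whose norm is at most $3\|v\|$. This gives
$$\Bigl\|\sum_iv_i(s_i-\bar s_H)\Bigr\|\le15\sqrt d\,\|v\|,\tag{3}$$
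and likewise for $S'$.

Now let $v,v'$ be supported on $G,G'$ and have equal sums. With $v''=v'\mathbf 1_H$,
$$\sum_iv_is_i-\sum_iv_i's_i'=\sum_i(v-v'')_i(s_i-\bar s_H)-\sum_i(v'-v'')_i(s_i'-\bar s_H).$$
Outside $K$, the entries of both $v-v''$ and $v'-v''$ are bounded in absolute value by those of $v-v'$. By (3), the left side has norm at most
$$30\sqrt d\,\Bigl(\|v-v'\|+\sqrt k\max\{\|v\|_\infty,\|v'\|_\infty\}\Bigr).$$

For $M$, take $v=q$. For $T$, take $v_i=q_i(\psi_i-\langle\psi,q\rangle)$. This vector has sum zero and satisfies $\|v\|\le2$, $\|v\|_\infty\le8/(3n)$ and $\|v-v'\|\le4\|q-q'\|$. All the claims follow. ∎

**The learner.** Draw $\psi$ uniformly from $[-1,1]^n$. Let $\chi$ be $2-1024D(S)/n$ clipped to $[0,1]$, and let $\Pi$ be the projection onto the ball of radius $3\sqrt d$. Release
$$\widehat M=\chi\,\Pi(M)+N_1,\qquad\widehat T=\chi\,T+N_2,$$
where $N_1,N_2\sim\mathcal N(0,\sigma^2I_d)$ are independent and the products are zero when $\chi=0$. With $\theta=50\sqrt{d(1/n+\sigma^2)}$, the classifier is
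$$F(t)=+1\quad\iff\quad\langle\widehat M,t\rangle>0\ \text{ and }\ |\langle\widehat T,t\rangle|\le\theta.$$

**Privacy.** Let $n\ge512$. If either of two neighbors has $\chi>0$, then both are regular. Their values of $\chi$ differ by at most $1024/n$. By Lemma A.2, the pair $(\chi\Pi(M),\chi T)$ has sensitivity at most $L'\sqrt d/n$ for an absolute constant $L'$.

Gaussian noise whose standard deviation is the sensitivity divided by $\sqrt{2\rho}$ gives $\rho$-zCDP [9]. We therefore take $\sigma=L'\sqrt{d/(2\rho)}/n$. For a large enough $C$ in the theorem, $\sigma\le0.01$ and $n\ge L^2$.

**Accuracy.** Let $S$ be the honest dataset, with mean $\bar s$. Since $n\le d$, Gaussian concentration shows that the event
$$E_0=\bigl\{\|\xi\|_{\mathrm{op}}\le3\sqrt d,\ \ \|\mu\|\le2\sqrt{\tau d},\ \ \|V\|\le2\sqrt d\bigr\}$$
has probability at least $1-3e^{-d/2}$. On $E_0$ we have $\mathbf 1\in\mathcal W(S)$. Hence $\chi=1$, $q=\mathbf 1/n$, $M=\bar s$ and $\|\bar s\|\le2\sqrt d$. Also $T$ equals $T_0=\frac1n\sum_i(\psi_i-\bar\psi)\xi_i$.

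For a test record $(t,y)$, each of the following fails with probability at most $0.001$:

- $y\langle\bar s,t\rangle\ge20\sqrt d$, by (G4).
- $|\langle N_1,t\rangle|\le\sqrt d$, because its second moment is at most $2\sigma^2d$.
- $|\langle T_0+N_2,t\rangle|\le\theta$, because its second moment is at most $2d(1/n+\sigma^2)$.

The learner is therefore accurate.

**Resistance.** Let $S'$ be the dataset after $k\le n/1024$ replacements, and let $t=\bar r(-\mu+\xi_0)+\tilde rV$. On $E_0$ we have $D(S')\le k$, so $\chi'=1$. The shift $\Delta=M'-\bar s$ satisfies $\|\Delta\|\le L\sqrt{kd}/n\le\sqrt d$, so the projection is inactive.

Except with probability $0.002$, we have $\langle\bar s,t\rangle\le-20\sqrt d$ and $|\langle N_1,t\rangle|\le\sqrt d$. Success then requires both
$$\langle\Delta,t\rangle>\sqrt d\qquad\text{and}\qquad|\langle\widehat T,t\rangle|\le\theta.\tag{4}$$
Since $k\le ck^*$, we have $k\le cn$, and one of the following cases holds.

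*Case 1: $k\le2cn^2/(dr^2)$.* The vector $\Delta$ is independent of $\xi_0$, so $|\langle\Delta,\xi_0\rangle|\le4\|\Delta\|$ except with probability $0.001$. Using $r\ge\sqrt\tau$,
$$\langle\Delta,t\rangle\le\|\Delta\|\bigl(2\sqrt{\tau d}+3r\sqrt d+4\bigr)\le6Lr\,d\sqrt k/n.$$
For small $c$ this is at most $\sqrt d$, contradicting (4).

*Case 2: $k\le2cn^2\rho/d$.* Define
$$b_i=q_i'\langle s_i'-M',t\rangle,\qquad h_i=\langle s_i-\bar s,t\rangle.$$
Both vectors have sum zero, and $b_i=q_i'(h_i-\langle\Delta,t\rangle)$ for $i\notin K$. Summing over $i\notin K$ gives
$$\langle\Delta,t\rangle\sum_{i\notin K}q_i'=\sum_{i\in K}b_i+\bigl\langle q'\mathbf 1_{K^c}-\mathbf 1/n,\ h\bigr\rangle.$$
The sum on the left is at least $1/2$. By Lemma A.2,
$$|\langle\Delta,t\rangle|\le2\sqrt k\,\|b\|+2(L+2)\frac{\sqrt k}n\|h\|.$$

We have $\mathbb E\|h\|^2\le2nd$, so $\|h\|\le50\sqrt{nd}$ except with probability $0.001$. Moreover, $\langle\widehat T,t\rangle=\langle\psi,b\rangle+\langle N_2,t\rangle$, and $\psi$ is independent of $(S,S',\mu,V,t,N_2)$. By (G3), the probability that the second condition in (4) holds while $\|b\|>100\theta$ is at most $0.015$.

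Outside these events, the second condition in (4) implies
$$|\langle\Delta,t\rangle|\le C'\sqrt{kd(1/n+\sigma^2)}$$
for an absolute constant $C'$. Since $k/n\le c$ and $k\sigma^2\le cL'^2$, this is at most $\sqrt d$ for small $c$, again contradicting (4).

In both cases the success is at most $0.1$. Finally, $n^2\rho/d\ge1$ in the range of (b), so part (a) bounds the critical mass of every accurate $\rho$-zCDP learner by $O(k^*)$. ∎

### A.5 Proof of Theorem 4.1

**Part (b).** An honest signed example and a signed test example are either the same template or conditionally independent $\mathcal N(\mu,I_d)$ vectors. In both cases (G4) applies, with or without the signal. The proof of Proposition 3.2 is then unchanged.

**Part (a).** Use the stability-based histogram. It adds Laplace noise of scale $2/\varepsilon$ to the count of each signed example that occurs, and releases those whose noisy count exceeds $1+(2/\varepsilon)\ln(2/\delta)$. This is $(\varepsilon,\delta)$-DP [29]. Output $\operatorname{sign}\langle s,\cdot\rangle$ for the released $s$ with the largest noisy count, or the constant $-1$ if there is none.

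For the stated $n$, a Chernoff bound and the Laplace tail show that $e_1$ is released with probability at least $0.999$. The choice of $s$ depends only on the pattern of repetitions and on the noise, which are independent of the Gaussian vectors. The argument for (b) therefore gives error at most $0.002$, and success at most $0.001$ without a collective.

**Part (c).** Fix $n,\varepsilon,p,r$. We will take $d$ large. Let $\alpha=(J-1)p$, and choose the instance with a single template $e_1=\mu+\zeta_1$ of mass $p/(1-\alpha)\le2p$.

*The strategy.* Put $\lambda=\tau(1+\bar r)/\tilde r$, which tends to zero as $d\to\infty$. The collective creates templates $e_j=\mu+\zeta_j$ for $2\le j\le J$. It draws the $\zeta_j$ from their conditional law given $V$ under the coupling
$$V=\lambda\sum_{j\ge2}\zeta_j+\sqrt{1-(J-1)\lambda^2}\;\omega,\tag{5}$$
where $\omega$ and the $\zeta_j$ are independent standard Gaussians. A member with label $y$ submits $(ye_j,y)$ for a uniformly random $j\ge2$.

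The training set is now distributed as honest data from the instance with $J$ templates, each of mass $p$. Let $s_i=\mu+\xi_i$ be the fresh example that record $i$ uses if it is not a template. Condition on the test input not being a template, which costs at most $2p\le1/J$ in success. The input with the signal is then $t=\bar r(-\mu+\xi_0)+\tilde rV$.

*Step 1: privacy hides the fresh examples' evidence.* Let $W$ consist of $\mu$, all the $\zeta_j$, the vector $\xi_0$, the labels, and the assignment of templates to records. Then $t$ is a function of $(W,\omega)$.

In (5), replace $\omega$ by $V_a$, where every $a_i$ equals $\lambda/\sqrt{1-(J-1)\lambda^2}$. Since $\|a\|\to0$, bound (2) shows that the success changes by at most $2n\delta+o(1)\le0.02+o(1)$.

After this replacement, $(e_1,\dots,e_J,s_1,\dots,s_n,t)$ is centered Gaussian. Its per-coordinate covariance matrix is $\Sigma+\Gamma_1$, where $\Sigma=I+\tau\mathbf 1\mathbf 1^\top$. Here $\Gamma_j$ has the entry $-(1+\bar r)\tau$ at positions $(t,e_j)$ and $(e_j,t)$, and is zero elsewhere. Under covariance $\Sigma$, the vector $t$ would be a fresh positive input.

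*Step 2: the genuine template hides among the others.* All templates have equal mass, so permuting them leaves the joint law of the training set and $t$ unchanged. We may therefore replace $\Gamma_1$ by $\Gamma_j$ for a uniformly random $j\le J$.

A Gaussian integral gives the $\chi^2$ divergence of this mixture from the law with covariance $\Sigma$:
$$1+\chi^2=\frac1{J^2}\sum_{j,l}\det\bigl(I-\Sigma^{-1}\Gamma_j\Sigma^{-1}\Gamma_l\bigr)^{-d/2}.$$
The matrices have fixed size $n+J+1$, and $\tau\to0$. The logarithm of the determinant is therefore
$$-\operatorname{tr}(\Gamma_j\Gamma_l)+O(\tau^3)=-2(1+\bar r)^2\tau^2\,\mathbb 1\{j=l\}+O(\tau^3).$$
As $d\tau^2=10^4$, we get $\chi^2\le e^{4\cdot10^4}/J+o(1)$. Choose the absolute constant $J$ so that the first term is at most $10^{-4}$. For large $d$, the total variation distance is then at most $0.01$.

*Conclusion.* In the instance with $J$ templates, fresh positive inputs have probability at least $1/4$. An accurate learner thus accepts them with probability at least $0.96$. For large $d$,
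$$\mathrm{Succ}\ge0.96-0.01-0.02-1/J-o(1)\ge0.9.\qquad∎$$

### A.6 Proof of Proposition 4.2

With probability at least $1-mk/n$, the subsample contains no member. The run then coincides with the run on honest data, which proves the first bound.

If $\delta=0$, the subsampled learner is $(\varepsilon',0)$-DP with $\varepsilon'=\ln(1+(e-1)m/n)\le2m/n$ [4]. It is hence $(\varepsilon'^2/2)$-zCDP [9].

Let $W$ consist of $\mathcal P_0$, $K$, the non-members' records and the test input. Under an invisible strategy, the members' records $S_K$ are independent given $W$, and $F$ depends on $V$ only through them. As in Lemma A.1,
$$I(F;V\mid W)\le I(F;S_K\mid W)\le k\varepsilon'^2/2.$$
Making $F$ and $V$ conditionally independent gives exactly the experiment without a collective. Pinsker's inequality bounds the advantage by $\varepsilon'\sqrt k/2\le m\sqrt k/n$. ∎

**A pure-DP learner for the Gaussian task.** Let $d'=\lceil4000/\tau\rceil=O(\sqrt d)$. Consider the $2^{d'}$ linear classifiers with weights $\pm1$ on the first $d'$ coordinates. For the weights $\operatorname{sign}(\mu_j)$, the signed score has mean $d'\sqrt{2\tau/\pi}$ and variance at most $2d'$. By Chebyshev's inequality, the expected error is at most $\pi/(d'\tau)<0.001$.

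Any finite class $\mathcal H$ can be agnostically learned under $(1,0)$-DP, to any fixed excess error and confidence, from $O(\log|\mathcal H|)$ records [19]. Hence $m=O(\sqrt d)$ records suffice, as claimed in Section 4.
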